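# Game-Theoretic Sensor Evaluation with Asymmetric Errors: A Parity Law for Large Diverse Populations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensors can be sorted without the ground truth through a game in which each sensor joins one of two groups and is rewarded for agreeing with its group. The existing analysis describes the errors of a sensor by one parameter. We ask what happens with $d$ parameters, and we find that the answer depends on the parity of $d$. Readings are assumed conditionally independent, and the error model is linear in its parameters. If $d$ is odd, every large enough population that is diverse in all directions of the parameter space has a Nash equilibrium, possibly mixed, that separates the sensors. If $d$ is even, there are arbitrarily large diverse populations whose *only* Nash equilibrium, pure or mixed, is for every sensor to toss a fair coin. The even case includes binary sensors with separate sensitivity and specificity, as well as unrestricted square confusion matrices. For binary sensors, we also show that no reward based on one round of readings can single out the perfect partition in all populations, whereas two independent rounds suffice.**

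***Index Terms*—Unreliable Sensors Identification, Asymmetric Errors, Game Theory, Learning Automata.**

## I. Introduction

The value of fused data depends on knowing which sensors to trust. When the ground truth is never revealed, the main evidence about a sensor is how often it agrees with the others.

The schemes in [1], [2] exploit this evidence under the condition that the population is truthful on average. Yazidi, Hammer, Samouylov and Herrera-Viedma [3] removed that condition by means of a game, which we call the *agreement game*. Each sensor picks one of two groups and earns the fraction of its fellow members whose reading equals its own. For two types of sensors, they proved that the pure Nash equilibria are exactly the perfect partitions into reliable and unreliable sensors. They proposed a team of Learning Automata (LA) to find them.

A premise of [3] is that a false alarm is as likely as a miss. Real detectors seldom behave in this way, and the standard model of Dawid and Skene [4] gives each source a whole confusion matrix. The agreement game can be played unchanged by such sensors. Does it still have an equilibrium that sorts them?

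Two streams of research bear on this question. The first concerns stable partitions. The utilities are those of a modified fractional hedonic game [5], apart from the payoff of an isolated player. The pure equilibria are the individual preference stable 2-clusterings of Ahmadi et al. [6], with the probability of disagreement as the distance. Those authors showed that such clusterings exist on lines and trees, and that they can fail to exist for four points in the Euclidean plane. Their results do not address mixed equilibria.

The second stream concerns a continuum of agents choosing between two institutions. Caplin and Nalebuff [7] found that a topological obstruction forces a sorting equilibrium in odd dimension, and that existence can fail otherwise. Further sufficient conditions appear in [8], [9]. The idea behind our odd case is theirs, and we adapt it to obtain exact equilibria of a finite game. Our main result is the converse. Here the rule of the game is fixed, the pairwise payoffs are symmetric, and only the population can be chosen. Moreover, a large game has many approximate equilibria in which the two groups look alike. We must show that exactly one of them is a true equilibrium.

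Our contributions are the following, where $d$ is the number of error parameters per sensor.

- For $d=1$, the characterization of pure equilibria in [3] extends to arbitrary individual reliabilities, provided that no sensor is pure noise and both kinds of sensor occur (Theorem 1).
- For odd $d$, every $w$-diverse population (Section III) of more than $9/w^3$ sensors has an equilibrium with separation at least $w$ (Theorem 2).
- For every linear model of even dimension, there are arbitrarily large diverse populations whose unique equilibrium is coin tossing (Theorem 3). On these populations the LA team does not converge to an equilibrium at any learning rate (Theorem 4).
- For binary sensors, two independent rounds of readings per reward are necessary and sufficient to restore the characterization in [3] (Theorem 5).

Section II recalls the learning scheme, and Section III sets up the model. The results are proved in Section IV. Section V gives a small example, and Section VI concludes.

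## II. Stochastic Learning Automata

Sensor $s_i$ holds a probability $y_i$ and draws an action $a_i\in\{0,1\}$ with $Prob(a_i=1)=y_i$, independently of the other actions and of the readings. After receiving a reward $r_i\in[0,1]$, it applies the reward-inaction update used in [3]:

$$y_i\leftarrow y_i+\lambda r_i(a_i-y_i),\qquad 0<\lambda<1. \tag{1}$$

Let $A_i(y)$ be the expected reward of action 1 minus that of action 0. It does not depend on $y_i$. The mean dynamics associated with (1) are [10]

$$\dot y_i=y_i(1-y_i)A_i(y). \tag{2}$$

A profile $y$ is a Nash equilibrium when $A_i(y)>0$ implies $y_i=1$ and $A_i(y)<0$ implies $y_i=0$.

## III. Modeling the Problem

There are $N\ge2$ sensors. The ground truth $T$ takes finitely many values, with probabilities $\pi_T>0$. The readings $x_i$ lie in an alphabet of size $q$ and are independent given $T$. We write $C_i(T,x)=Prob(x_i=x\mid T)$ and assume that these numbers are positive.

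The *signature* of $s_i$ is the vector

$$v_i=\Big(\sqrt{\pi_T}\,\big(C_i(T,x)-1/q\big)\Big)_{T,x}.$$

Put $b=1-1/q$. Expanding the inner product gives

$$Prob(x_i=x_j)=1/q+\langle v_i,v_j\rangle\quad(i\ne j),\qquad |v_i|^2<b<1. \tag{3}$$

A *sensor model* is a linear space $V$ of arrays with zero row sums, in which all signatures lie. Its dimension $d\ge1$ counts the error parameters of a sensor. We identify $V$ with $\mathbb R^d$ and fix $\rho>0$ such that every vector of norm at most $2\rho$ is a valid signature.

| Sensor model | $d$ |
|---|---|
| Binary, symmetric errors [3] | $1$ |
| Binary, separate sensitivity and specificity | $2$ |
| $q$ classes, one accuracy per class, errors spread evenly | $q$ |
| $q$ classes, unrestricted confusion matrix [4] | $q(q-1)$ |

TABLE I. Some sensor models and their dimensions.

For $w>0$, a population is *$w$-diverse* if

$$\frac1N\sum_i\max(\langle v_i,u\rangle,0)\ge w\quad\text{for every unit vector }u\in V. \tag{4}$$

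When $d=1$, this is a quantitative form of the assumption that reliable and unreliable sensors are both present.

A law $\nu'$ on $V$ is *$\delta$-close* to a law $\nu$ if two conditions hold. The support of $\nu'$ lies within distance $\delta$ of the support of $\nu$, and the two integrals of every 1-Lipschitz function differ by at most $\delta$. We apply this term to a population through the empirical law of its signatures. Finally, $\mu$ denotes the uniform law on the sphere of radius $\rho$.

## IV. Solution: A Parity Law

### A. Construction of the game

As in [3], $r_i$ is the average of $I\{x_k=x_i\}$ over the other sensors $s_k$ with $a_k=a_i$, and $r_i=1$ if there are none. We subtract $1/q$ from all utilities. By (3), a sensor then earns $b$ when it is alone. Otherwise it earns the inner product of its signature with the mean signature of its fellow members.

Let $n_k$ and $m_k$ be the size and the mean signature of group $k$. We use the convention $0/0=0$ throughout. The *separation* of a mixed profile is

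$$D=D(y)=\mathbf E[m_1-m_0].$$

The *coin profile* $y_1=\dots=y_N=1/2$ is always an equilibrium, by symmetry. It has $D=0$ and reveals nothing about the sensors.

The role of parity can be seen informally. When both groups are large, $s_i$ prefers group 1 if $\langle v_i,D\rangle>0$. A direction $u$ therefore induces a partition, whose separation points in a new direction. The discrepancy is a tangent vector field on the sphere $S^{d-1}$, and such a field must vanish somewhere when $d$ is odd.

### B. Theoretical results

We start with two lemmas on the utilities. For $i\ne j$, define

$$g_j=\mathbf E\Big[\frac{a_j}{n_1}-\frac{1-a_j}{n_0}\Big],\qquad h_{ij}=\mathbf E\Big[\frac{a_ia_j}{n_1(n_1-1)}-\frac{(1-a_i)(1-a_j)}{n_0(n_0-1)}\Big],$$

$$\sigma=\prod_j(1-y_j)-\prod_jy_j,\qquad \sigma_i=\prod_{j\ne i}(1-y_j)-\prod_{j\ne i}y_j.$$

Then $D=\sum_jg_jv_j$. Both $|g_i|$ and $\sum_{j\ne i}|h_{ij}|$ are at most $\mathbf E[a_i/n_1+(1-a_i)/n_0]$, so that

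$$\sum_j|g_j|\le2,\qquad\sum_{i\ne j}|h_{ij}|\le2. \tag{5}$$

Also, $g_j\ge1/N$ if $y_j=1$, and $g_j\le-1/N$ if $y_j=0$.

**Lemma 1.** *Every mixed profile satisfies*

$$A_i=\Big\langle v_i,\;D-g_iv_i+\sum_{j\ne i}h_{ij}v_j\Big\rangle+b\sigma_i, \tag{6}$$

$$\sum_jg_j=-\sigma,\qquad\sum_{j\ne i}h_{ij}=g_i+\sigma-\sigma_i,\qquad|\sigma|\le2\max_i|\sigma_i|. \tag{7}$$

*Proof.* For $j\ne i$ we have

$$\frac{a_j}{n_1-a_i}=\frac{a_j}{n_1}+\frac{a_ia_j}{n_1(n_1-1)},$$

and likewise for group 0. Thus $g_j+h_{ij}$ is the value of $g_j$ in the population without $s_i$. This gives (6), where $b\sigma_i$ accounts for being alone.

The weights $a_j/n_1$ sum to one unless group 1 is empty, and the same holds for group 0. Hence $\sum_jg_j=-\sigma$ and $\sum_{j\ne i}(g_j+h_{ij})=-\sigma_i$.

For the inequality, we may assume $\sigma>0$ by exchanging the groups. Put $o_j=y_j/(1-y_j)$ and $O=\prod_jo_j<1$. If $o_i$ is the largest of the $o_j$, then $\prod_{j\ne i}o_j\le O^{(N-1)/N}\le\sqrt O$. Therefore

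$$\sigma_i\ge(1-\sqrt O)\prod_j(1-y_j)\ge\tfrac12(1-O)\prod_j(1-y_j)=\sigma/2.\qquad\square$$

Let $\psi(n)=1/((n+1)(n+2))$. Superscripts on $n_0$ and $n_1$ list sensors left out of the count.

**Lemma 2.** *For distinct $i,j,k$,*

$$\begin{aligned}
g_j-g_k&=(y_j-y_k)\,\mathbf E\Big[\frac1{n_1^{jk}+1}+\frac1{n_0^{jk}+1}\Big],\\
h_{ij}-h_{ik}&=(y_j-y_k)\,\mathbf E\big[y_i\psi(n_1^{ijk})+(1-y_i)\psi(n_0^{ijk})\big],\\
\sigma_j-\sigma_k&=(y_j-y_k)\Big(\prod_{l\ne j,k}(1-y_l)+\prod_{l\ne j,k}y_l\Big).
\end{aligned} \tag{8}$$

*If $X$ is a sum of independent Bernoulli variables and $\mathbf EX=\kappa>0$, then*

$$\frac1{\kappa+1}\le\mathbf E\frac1{X+1}\le\frac1\kappa,\qquad\psi(\kappa)\le\mathbf E\psi(X)\le\frac1{\kappa^2}. \tag{9}$$

*Proof.* In the first two identities only outcomes with $a_j\ne a_k$ contribute. On those outcomes each group contains exactly one of $s_j,s_k$, and independence gives the formulas. The third identity follows by expansion.

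The lower bounds in (9) are Jensen's inequality. For the upper bounds, integrate $\mathbf E(1-t)^X\le e^{-\kappa t}$ over $[0,1]$ against $dt$ and against $t\,dt$. □

We first treat one error parameter.

**Theorem 1.** *Let $d=1$. Suppose that no signature is zero and that both signs occur. Then the pure Nash equilibria are exactly the two profiles that separate the sensors by sign.*

*Proof.* In those profiles every utility is positive, and every deviation yields a negative utility.

Conversely, consider a pure equilibrium. Neither group is empty, since otherwise any sensor would gain by moving there. Suppose that one group contains $s_i$ and $s_j$ with $v_i>0>v_j$. Let $m^{(i)}$ and $m^{(j)}$ be its means without $s_i$ and without $s_j$, and let $m$ be the mean of the other group. The equilibrium conditions give $m^{(i)}\ge m\ge m^{(j)}$. But $v_i>v_j$ implies $m^{(i)}<m^{(j)}$. □

**Theorem 2.** *Let $d$ be odd. Every $w$-diverse population with $N>9/w^3$ has a Nash equilibrium such that $|D|\ge w$ and*

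$$y_i=1\ \text{ if }\ \langle v_i,D\rangle>\frac3{wN},\qquad y_i=0\ \text{ if }\ \langle v_i,D\rangle<-\frac3{wN}.$$

*Proof.* Put $\Delta=3/(wN)<w^2/3$ and take $0<\zeta<w^2/3-\Delta$. Let $\phi$ equal 0 on $(-\infty,-1]$, equal 1 on $[1,\infty)$, and be linear in between. Define

$$\mathcal K=\{\xi\in V:w\le|\xi|\le2\}\times[-\Delta,\Delta]^N.$$

To $(\xi,z)\in\mathcal K$ we associate the direction $u=\xi/|\xi|$ and the profile

$$y_i=\phi\big((\langle v_i,\xi\rangle+z_i)/\zeta\big).$$

Then $y_i=1$ when $\langle v_i,u\rangle>w/3$, and $y_i=0$ when $\langle v_i,u\rangle<-w/3$. By (4), each of these sets contains at least $2wN/3>2$ sensors. No sensor is ever alone, and removing a sensor moves the mean of its group by at most $2/(2wN/3)=\Delta$. Hence

$$|A_i-\langle v_i,D\rangle|\le\Delta. \tag{10}$$

Next consider $\langle D,u\rangle=\sum_jg_j\langle v_j,u\rangle$. Each sensor with $|\langle v_j,u\rangle|>w/3$ contributes at least $|\langle v_j,u\rangle|/N$. By (4) for $u$ and $-u$, these contributions total at least $2w-w/3$. By (5), the others total at least $-2w/3$. Thus

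$$\langle D,u\rangle\ge w. \tag{11}$$

It follows that $\Phi(\xi,z)=\big(D,(A_i-\langle v_i,D\rangle)_i\big)$ maps $\mathcal K$ continuously into itself. The map $p(\xi,z)=u$ is a homotopy equivalence from $\mathcal K$ to $S^{d-1}$. By (11), $p\circ\Phi$ and $p$ are never antipodal, so they are homotopic. Therefore $\Phi$ acts as the identity on homology, and its Lefschetz number is $1+(-1)^{d-1}=2$.

A continuous self-map of a compact triangulable space with nonzero Lefschetz number has a fixed point [11, Theorem 2C.3]. At a fixed point of $\Phi$ we have $y_i=\phi(A_i(y)/\zeta)$. Any limit point of these profiles as $\zeta\to0$ is a Nash equilibrium. It inherits $|D|\ge w$ and (10), which proves the theorem. □

For even $d$ we need two more lemmas. The first constructs a law under which no direction reproduces itself. For a unit vector $u$, write

$$D_\nu(u)=\mathbf E_\nu[v\mid\langle v,u\rangle>0]-\mathbf E_\nu[v\mid\langle v,u\rangle<0].$$

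Let $c_d>0$ be the mean of $\max(\omega_1,0)$ for $\omega$ uniform on the unit sphere.

**Lemma 3.** *Let $d$ be even. There are laws $\nu$, arbitrarily close to $\mu$ and giving no mass to hyperplanes through the origin, such that $D_\nu(u)$ is never a multiple of $u$.*

*Proof.* Let $L=\mathrm{diag}(1,\dots,d)$, let $\mathbf 1$ be the all-ones vector, and put $B=L-\mathbf 1f^{\mathsf T}$ for a vector $f$ to be chosen. Then

$$\det(xI-B)=\prod_k(x-k)+\sum_kf_k\prod_{l\ne k}(x-l).$$

The products in the sum form a basis of the polynomials of degree less than $d$. We may therefore choose $f$ so that the determinant equals $(x^2+1)^{d/2}$. The matrix $B$ then has no real eigenvector.

For small $\varepsilon>0$, draw a unit vector $\omega$ with density $1+\varepsilon d\langle f,\omega\rangle$ relative to the uniform law. Let $\nu$ be the law of

$$v=\rho\,\frac{1+\varepsilon\langle\mathbf 1,\omega\rangle+\frac{d+1}2\varepsilon^2\langle\omega,L\omega\rangle}{1+\varepsilon d\langle f,\omega\rangle}\;\omega.$$

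This law gives no mass to hyperplanes through the origin, and it becomes arbitrarily close to $\mu$ as $\varepsilon\to0$.

Let $H=\{\langle\omega,u\rangle>0\}$, and let $\equiv$ denote equality modulo multiples of $u$. Under the uniform law,

$$\int_H\omega=c_du,\qquad\int_H\omega\langle\mathbf 1,\omega\rangle=\frac{\mathbf 1}{2d},\qquad\int_H\omega\langle\omega,L\omega\rangle\equiv\frac{2c_d}{d+1}Lu.$$

To verify the last formula, take a unit vector $e\perp u$. By reflection symmetry, the $e$-component is $2\langle e,Lu\rangle\int_H\langle\omega,e\rangle^2\langle\omega,u\rangle$. This integral equals $c_d/(d+1)$, because a standard Gaussian vector $Y$ satisfies $\mathbf E[Y_2^2Y_1^+]=\mathbf EY_1^+$ and $\mathbf E|Y|^3=(d+1)\mathbf E|Y|$.

Consequently, writing $P=\nu\{\langle v,u\rangle>0\}$,

$$P=\tfrac12+\varepsilon dc_d\langle f,u\rangle,\qquad\mathbf E_\nu v=\frac{\rho\varepsilon}d\mathbf 1,\qquad\mathbf E_\nu[vI_H]\equiv\frac{\rho\varepsilon}{2d}\mathbf 1+\rho\varepsilon^2c_dLu.$$

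We obtain

$$P(1-P)D_\nu(u)=\mathbf E_\nu[vI_H]-P\,\mathbf E_\nu v\equiv\rho\varepsilon^2c_d\,Bu,$$

which is not a multiple of $u$. □

The next lemma excludes all equilibria with a small separation or a small group, apart from the coin profile.

**Lemma 4.** *Let $d\ge2$. There is $\delta_0>0$ with the following property. If $N\ge1/\delta_0$ and the population is $\delta_0$-close to $\mu$, then every Nash equilibrium other than the coin profile satisfies*

$$|D|\ge\delta_0,\qquad N/3\le\sum_iy_i\le2N/3.$$

*Proof.* Suppose otherwise, and take a sequence of counterexamples with $\delta_0\to0$. Along it, $N\to\infty$, the empirical laws tend to $\mu$, and $|v_i|\to\rho$ uniformly. All estimates below are uniform in the sensor indices.

Put $\kappa=\sum_iy_i$ and $\kappa'=N-\kappa$. Exchanging the groups, we may assume $\kappa\le\kappa'$. Passing to a subsequence leaves two cases.

*a) Case 1: $\kappa\le K$ for a constant $K$.* Fix $0<\tau\le1/2$ such that

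$$\tau(K+K^2)<\rho^2e^{-2K}. \tag{12}$$

Let $J=\{j:y_j\le\tau\}$. Its complement $S$ has at most $K/\tau$ elements, and $A_j\le0$ for $j\in J$.

Let $M$ and $Q$ be the averages of $v_j$ and $v_jv_j^{\mathsf T}$ over $J$. Then $M\to0$ and $Q\to\rho^2I/d$. The weights $t_j=1-\langle v_j,Q^{-1}M\rangle$ equal $1+o(1)$ and satisfy $\sum_Jt_jv_j=0$.

Multiply (6) by $t_j$ and sum over $J$. The term in $D$ cancels. Using (5) and $\sigma_j\ge-\tau^{|J|-1}$, we find

$$0\ge-\rho^2\sum_{j\in J}g_j+\sum_{j\in J}\sum_{k\ne j}h_{jk}\langle v_j,v_k\rangle-o(1). \tag{13}$$

With probability tending to one, $n_1\le\sqrt N$. On that event, the signatures in group 0 sum to $o(N)$, with or without the members of $S$. Hence the terms from group 0 contribute $\rho^2+o(1)$ to the right side of (13).

Let $n_J$ and $n_S$ count the members of group 1 in $J$ and in $S$. The terms from group 1 contribute at least

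$$-\rho^2\,\mathbf E\Big[\frac{n_J}{n_1}+\frac{n_Jn_S}{n_1(n_1-1)}\Big]+\sum_{\substack{j,k\in J\\ j\ne k}}y_jy_k\,\mathbf E\psi(n_1^{jk})\,\langle v_j,v_k\rangle-o(1).$$

For $j,k\in J$ we have $|\mathbf E\psi(n_1^{jk})-\mathbf E\psi(n_1)|\le\tau$. The double sum is therefore at least

$$\mathbf E\psi(n_1)\Big(\Big|\sum_Jy_jv_j\Big|^2-\sum_Jy_j^2|v_j|^2\Big)-\tau K^2\ge-\tau(K+K^2).$$

The quantity in square brackets is at most 1, since $n_J\le n_1-1$ whenever $n_S\ge1$. It vanishes when $n_J=0$, an event of probability $\prod_J(1-y_j)\ge e^{-2K}$. Thus (13) yields

$$0\ge\rho^2e^{-2K}-\tau(K+K^2)-o(1),$$

which contradicts (12).

*b) Case 2: $\kappa\to\infty$.* Define

$$\gamma=\max_j|g_j|,\qquad\Gamma=\sum_j|g_j|\le\min(N\gamma,2),\qquad Z=|D|+\max_i|\sigma_i|.$$

These quantities could be exponentially small, so we measure all errors relative to them. By (9),

$$g_i=(1+o(1))\frac{y_i}\kappa-(1+o(1))\frac{1-y_i}{\kappa'}. \tag{14}$$

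By (8) and (9),

$$h_{ij}-h_{ik}=(1+o(1))\,\eta_i\,(g_j-g_k),\qquad\eta_i=\frac{y_i/\kappa^2+(1-y_i)/\kappa'^2}{1/\kappa+1/\kappa'}. \tag{15}$$

We have $\eta_i\le y_i/\kappa+(1-y_i)/\kappa'=o(1)$. Since $\kappa'\ge N/2$, (14) also gives $\eta_i=O(\gamma+1/N)$. Therefore $\eta_i\Gamma=O(\gamma)$.

Put $e_{ij}=h_{ij}-\eta_ig_j$. Averaging (15) over $k\ne i$ shows that

$$e_{ij}=\frac1{N-1}\sum_{k\ne i}e_{ik}+o(\eta_i)\big(|g_j|+\Gamma/N\big).$$

By (7), $\sum_{k\ne i}e_{ik}=O(\gamma+Z)$. Since the mean of the signatures other than $v_i$ tends to zero, we get $\sum_{j\ne i}e_{ij}v_j=o(\gamma+Z)$. It follows that

$$\sum_{j\ne i}h_{ij}v_j=\eta_i(D-g_iv_i)+o(\gamma+Z)=o(\gamma+Z).$$

Moreover, (8) and (9) give $|\sigma_j-\sigma_k|=O(\kappa e^{-\kappa})|g_j-g_k|=o(\gamma)$. Let $\bar\sigma$ be the average of the $\sigma_i$, and put $X_i=\langle v_i,D\rangle+b\bar\sigma$. Then (6) becomes

$$A_i=X_i-\rho^2g_i+o(\gamma+Z). \tag{16}$$

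At equilibrium $g_iA_i\ge0$, because $g_i>0$ requires $y_i>0$ and $g_i<0$ requires $y_i<1$. Applying this to an index with $|g_i|=\gamma$ gives $\gamma=O(Z)$.

If $Z=0$, then all $g_j$ vanish. By (8) the $y_j$ are equal, and $\sigma=0$ forces the coin profile. Hence $Z>0$. The error in (16) is $o(Z)$, and so

$$g_iX_i\ge-o(Z)|g_i|\quad\text{for all }i. \tag{17}$$

We also have $|D|+|\bar\sigma|=(1+o(1))Z$. Along a subsequence, $(D,\bar\sigma)/Z$ therefore has a nonzero limit. A nonzero affine function does not vanish on the whole sphere. Thus there is $c>0$ such that $|X_i|\ge cZ$ for at least $cN$ sensors.

Take such a sensor with $X_i>0$. If $y_i=1$, then $g_i\ge1/N$. Otherwise $A_i\le0$, and (16) gives $g_i\ge cZ/2$. The case $X_i<0$ is symmetric. Each of these sensors therefore satisfies

$$g_iX_i\ge cZ\min(1/N,\;cZ/2).$$

For the remaining sensors we use (17) and $\Gamma=O(\min(1,NZ))$. For some $c'>0$, summation gives

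$$c'Z\min(1,NZ)\le\sum_ig_iX_i=|D|^2-b\sigma\bar\sigma=O(Z^2),$$

where the last two steps use (7). Since $Z>0$ and $N\to\infty$, this forces $Z$ to stay bounded away from zero. As $\max_i|\sigma_i|\le e^{1-\kappa}\to0$, the same holds for $|D|$.

Finally, $\gamma\to0$ by (14), so (16) reads $A_i=\langle v_i,D\rangle+o(1)$. All but $o(N)$ sensors then follow the sign of $\langle v_i,D\rangle$, and $\kappa/N\to1/2$. Both conclusions of the lemma eventually hold along our sequence, a contradiction. □

We can now prove the main result.

**Theorem 3.** *Let $V$ be any sensor model of even dimension. There exist a law $\nu$ on its signatures and constants $w,\delta>0$ with the following property. Every population of $N\ge1/\delta$ sensors that is $\delta$-close to $\nu$ is $w$-diverse, and its unique Nash equilibrium, pure or mixed, is the coin profile.*

*In particular, for sensors drawn independently from $\nu$, this conclusion holds almost surely for all large $N$.*

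*Proof.* Put $w=\rho c_d/2$. Take $\delta_0$ from Lemma 4, decreased if necessary so that $\delta_0\le w$. Take $\nu$ from Lemma 3, $(\delta_0/2)$-close to $\mu$. Its support consists of valid signatures.

For $\delta\le\delta_0/2$, a population that is $\delta$-close to $\nu$ is $\delta_0$-close to $\mu$. The left side of (4) is then at least $\rho c_d-\delta_0\ge w$.

Suppose that no $\delta$ gives uniqueness. Then there are populations with $N\to\infty$ and empirical laws tending to $\nu$, each with an equilibrium other than the coin profile. By Lemma 4, both expected group sizes are at least $N/3$. Also, along a subsequence, $D\to su$ for some $s>0$ and some unit vector $u$.

By (9), both $|g_i|$ and $\sum_{j\ne i}|h_{ij}|$ are $O(1/N)$. Since $\sigma_i\to0$, (6) gives $A_i=s\langle v_i,u\rangle+o(1)$. As $\nu$ gives no mass to $u^\perp$, we have $y_i=I\{\langle v_i,u\rangle>0\}$ for all but $o(N)$ sensors.

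Substituting (14) into $D=\sum_ig_iv_i$ now shows that $D\to D_\nu(u)$. Hence $D_\nu(u)=su$, contrary to Lemma 3.

The last assertion follows from the almost sure convergence of empirical laws. □

Theorems 2 and 3 together give the parity law. *A sensor model guarantees an equilibrium other than coin tossing, for every $w>0$ and all sufficiently large $w$-diverse populations, if and only if its dimension is odd.* For odd $d\ge3$ diversity cannot simply be dropped, since Theorem 3 applies to any plane in $V$.

We next draw the consequence for learning.

**Theorem 4.** *Consider a population as in Theorem 3. For every learning rate and every initial profile, scheme (1) converges to a Nash equilibrium with probability zero. For almost every initial point in $(0,1)^N$, the solution of (2) has no limit.*

*Proof.* In each round, all readings coincide with conditional probability bounded away from zero. When they do, $y_1$ moves by at least $\lambda\min(y_1,1-y_1)$. Almost surely this happens infinitely often, so $y_1$ does not tend to $1/2$.

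In the coordinates $z_i=\log(y_i/(1-y_i))$, equation (2) reads $\dot z_i=A_i(y)$. Any limit of $y(t)$ is therefore a Nash equilibrium, which means that $z(t)\to0$. The flow preserves volume in $z$, because $A_i$ does not depend on $z_i$.

Let $E$ be the set of points $z\ne0$ whose forward orbit stays in the unit ball and tends to 0. It has finite volume, the time-one map sends it into itself, and none of its points is recurrent. By the Poincaré recurrence theorem, $E$ has volume zero. Every nonconstant convergent orbit lies in $E$ at some integer time, which proves the claim. □

### C. Repairing the reward for binary sensors

Let the truth and the readings take values in $\{0,1\}$. Put $\alpha_i=Prob(x_i=1\mid T=1)$ and $\beta_i=Prob(x_i=1\mid T=0)$. We call $s_i$ reliable if $\alpha_i>\beta_i$ and unreliable if $\alpha_i<\beta_i$. Under symmetric errors this is the definition in [3].

A population is *admissible* if every sensor is of one of these kinds and both kinds occur. The *perfect partitions* are the two profiles that separate the kinds.

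The reward in the second part of the next theorem is the agreement-minus-baseline score of Dasgupta and Ghosh [12]. The rank-one covariance on which it relies was exploited by Parisi et al. [13].

**Theorem 5.** *Fix $N$ and the prior.*

1. *Let the rewards be any fixed functions $R_i(a,x)$ of the actions and of one round of readings. If both perfect partitions are Nash equilibria for every admissible population, then every pure profile with two nonempty groups is a Nash equilibrium for every population.*
2. *Let $x$ and $x'$ be two independent rounds, each with its own ground truth. In the agreement reward, replace $I\{x_k=x_i\}$ by*
$$\tfrac12\big(1+I\{x_k=x_i\}-I\{x'_k=x_i\}\big). \tag{18}$$
*Then, for every admissible population, the pure Nash equilibria are exactly the two perfect partitions.*

*Proof.* Fix a profile $a$ with two nonempty groups and a sensor $s_i$. For $p\in(0,1)^N$, let $F(p)$ be the expected loss of $s_i$ from deviating when the readings are independent with means $p_j$. In an actual population, this loss is $\pi_1F(\alpha)+\pi_0F(\beta)$.

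Take $\beta=p$ and $\alpha_j=p_j+\varepsilon(2a_j-1)$ with $\varepsilon>0$ small. Then $a$ is a perfect partition, so the loss is nonnegative. Letting $\varepsilon\to0$ gives $F(p)\ge0$ for every $p$. This proves the first part.

For the second part, the expectation of (18) is

$$\tfrac12+\mathrm{Cov}(x_i,x_k)=\tfrac12+\pi_0\pi_1(\alpha_i-\beta_i)(\alpha_k-\beta_k).$$

The proof of Theorem 1 now applies with $v_i=\sqrt{\pi_0\pi_1}\,(\alpha_i-\beta_i)$ and $b=1/2$. □

## V. A Worked Example

The loss of pure equilibria can be checked by hand with four binary sensors, in the manner of the four-point example in [6]. Let the prior be uniform, and let the pairs (sensitivity, specificity) be

$$s_1:(0.55,0.55),\quad s_2:(0.8,0.4),\quad s_3:(0.4,0.8),\quad s_4:(0.45,0.45).$$

Only $s_4$ is unreliable. The probabilities of agreement $W_{ij}$ are

$$W_{12}=W_{13}=0.51,\quad W_{14}=0.495,\quad W_{24}=W_{34}=0.49,\quad W_{23}=0.44.$$

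| Partition | Deviating sensor | Reward before | Reward after |
|---|---|---|---|
| $\{1,2,3\},\{4\}$ | $s_2$ | 0.475 | 0.49 |
| $\{1,3\},\{2,4\}$ | $s_4$ | 0.49 | 0.4925 |
| $\{1,3,4\},\{2\}$ | $s_1$ | 0.5025 | 0.51 |
| $\{2,3,4\},\{1\}$ | $s_2$ | 0.465 | 0.51 |
| $\{1,2,3,4\},\varnothing$ | $s_1$ | 0.505 | 1 |

TABLE II. Profitable deviations, in expected reward.

Up to exchanging $s_2$ and $s_3$, Table II covers all partitions, so there is no pure equilibrium. The second and third rows and their mirror images form a cycle, in which $s_4$ follows $s_1$ and $s_1$ moves away. Under reward (18), the perfect partition in the first row is the only pure equilibrium, up to the names of the groups.

## VI. Conclusion

We have studied the agreement game beyond symmetric errors. In large diverse populations, an odd number of error parameters guarantees an equilibrium that separates the sensors. With an even number, coin tossing can be the only equilibrium, and this persists under small changes of the population. For binary sensors, a second independent round of readings reduces the game to one parameter and restores the perfect partition.

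The equilibrium of Theorem 2 may be mixed. For $d\ge3$, we do not claim that it sorts the sensors by accuracy or that the automata find it. The population size in Theorem 3 comes from a compactness argument, and an explicit bound is left for future work.
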